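\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cN{{\cal N}}
\def\cL{{\cal L}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\KL{{\rm KL}}
\def\Bin{{\rm Bin}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}}
\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$}

\begin{document}

\title{Concentration of Measure at Every Link and the Worst-Case Price of Short-Term Fairness in Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive CSMA pays for near-optimal utility with long starvation periods. We ask what price interference itself imposes when any scheduler, even a centralized one, is allowed. Consider a network of bounded interference degree and an arbitrary requirement on $T$-slot service patterns, which independent random scheduling violates at a given link, within $2T$ slots, with probability at most $p\le1/2$. We show that all links can meet the requirement in all windows with certainty, up to $O(\sqrt T)$ erased slots per window, at an average throughput loss $O(p)$. The constants depend only on the degree. The proof rests on a form of concentration of measure that holds at all vertices of a graph at once, for arbitrary events with arbitrary overlaps. A converse then gives the exact tradeoff exponent. Suppose that optimal rates are at least a rational $\gamma<1/2$ and that the degree bound is large enough in terms of $\gamma$. Then giving each link more than a fraction $\alpha<1$ of its rate in every window costs $\exp\{-T\,\KL(\alpha\gamma\|\gamma)+o(T)\}$ in the worst case.
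\end{abstract}

\section{Model and Algorithm}

\subsection{Network model and fairness requirements}

A network is a graph on a finite set $\cL$ of $L$ links, in which adjacent links interfere. Its degree is at most $\Delta\ge1$. The set $\cN$ of schedules consists of the independent sets, which we identify with their indicator vectors. A rate vector $\bm\gamma$ is feasible if it is the mean of a random schedule. Given an increasing, strictly concave and differentiable utility $U$, let $\overline{\bm\gamma}$ be the feasible vector maximizing $\sum_lU(\gamma_l)$.

Time is slotted. Whatever the protocol, its successful transmissions form a sequence of schedules $m[1],m[2],\dots$, with throughputs $\hat\gamma_l=\liminf_t t^{-1}\sum_{s\le t}m_l[s]$. The {\it efficiency gap} of the sequence relative to $\bm\gamma$ is
\begin{equation}\label{eq:gap}
\delta=\frac1L\sum_{l\in\cL}(\gamma_l-\hat\gamma_l)^+ .
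\end{equation}
A {\it window} is a set of $T$ consecutive slots, and the {\it pattern} of link $l$ in it is the restriction of $m_l[\cdot]$ to it. A short-term requirement is a set $\cA_l\subset\{0,1\}^T$ of acceptable patterns for each link. It may concern starvation, backlog, missed deadlines or anything else. We are interested in hard guarantees, which hold for every link in every window.

Adaptive CSMA approaches $\overline{\bm\gamma}$ without message passing \cite{JW,LYPCP}. Liu, Yi, Prouti\`ere, Chiang and Poor \cite{LYPCP} observed that, with collisions, this comes at the expense of short-term fairness. Under full interference they estimate that their algorithm needs mean starvation periods exponential in $1/\delta$, and they leave the analysis of general interference structures open. Later variants of CSMA reduce delay by exploiting geometry \cite{SS,LM} or by maintaining several schedules at once \cite{HL}. To judge any such protocol, one needs to know which tradeoff is unavoidable.

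A natural benchmark is to draw the schedules independently, with mean $\overline{\bm\gamma}$. There is then no gap, and a given link is rarely treated badly in a given window. In a large network, however, some link is treated badly in almost every window. A union bound needs $T$ to grow with $\log L$. The Lov\'asz local lemma \cite{EL} does not help, because all links depend on the same $T$ random schedules. For general independence systems, starvation periods of order $\log L$ are indeed unavoidable \cite{MMNS}. Frames of bounded length are known for particular graph classes and for rates given by degree bounds \cite{BEP}.

We prove that, at bounded degree, every guarantee that the benchmark gives with high probability can be made hard, up to $O(\sqrt T)$ slots per window. The probability of failure reappears as the efficiency gap (Theorem~\ref{th:sched}). This follows from a general statement about product measures (Theorem~\ref{th:conc}). We then construct bounded-degree networks in which, for guarantees on the amount of service, no scheduler does essentially better (Theorem~\ref{th:conv}). Together these results determine the worst-case tradeoff exponent (Theorem~\ref{th:exp}). In particular, the window needed for a gap $\delta$ grows only like $\log(1/\delta)$.

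These are limits on all schedulers, and we do not propose a new CSMA protocol. Our construction is offline. It uses common randomness, exchanges between neighbors, and a distribution on $\cN$ with the desired mean.

\subsection{A coupled sampling algorithm}\label{sec:alg}

The algorithm solves the following abstract problem. Let $X=(X_j)$ be a finite family of independent random variables with finite ranges, and let $H$ be a finite graph. Each vertex $v$ of $H$ has a set $J_v$ of at most $n$ indices and a set $A_v$ of acceptable values of $X_{J_v}$. We want to give each vertex an acceptable {\it view} $Y^v\in A_v$ so that adjacent views nearly agree. We describe the algorithm when $H$ has degree at most $3$ and each $X_j$ is a uniform entry of a list of length $2^K$, $K\ge1$. The general case will be reduced to this one.

Each vertex $v$ holds a copy of the list of each $j\in J_v$, and there is also a {\it reference} copy of every list. The lists are halved in rounds $k=K-1,\dots,0$. In round $k$, each list is split into $2^k$ consecutive pairs, whose two positions are labeled $+$ and $-$. Put $N=2^kn$, and let $\cC_v=J_v\times\{1,\dots,2^k\}$ index the pairs of $v$, so that $|\cC_v|\le N$. During the round, $v$ maintains a vector $y_v\in[-1,1]^{\cC_v}$. This defines a product law $\nu_v$ on views: independently for each $j\in J_v$, pick a uniform pair $c$ of the list of $j$, and take its entry $\pm$ with probability $(1\pm y_{vc})/2$. Write
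$$
f_{vc}=\sqrt{1-y_{vc}^2},\qquad R_v=\sum_{c\in\cC_v}f_{vc},\qquad F_v=\int{\rm dist}(x,A_v)\,d\nu_v(x),
$$
where dist is the Hamming distance.

A vertex is {\it asleep} or {\it awake}. Each round has its own time $t\in[0,\infty]$. Let $s_v$ be the first time in the round at which $v$ is awake, and for an edge $uv$ let $s_{uv}=\min(s_u,s_v)$. For $c\in\cC_u\cap\cC_v$, let $e_c^\pm\in\{0,1\}$ indicate that the lists of $u$ and $v$ differ at position $\pm$ of pair $c$. Set $\Phi_{uv}=0$ before $s_{uv}$, and from then on
\begin{equation}\label{eq:Phi}
\Phi_{uv}=2^{-k}\sum_{c\in\cC_u\cap\cC_v}\Big[\frac{e_c^++e_c^-}{2}+\frac{(e_c^+-e_c^-)(y_{uc}+y_{vc})}{4}+\psi_c\Big],
\end{equation}
where
$$
\psi_c=\sqrt{(y_{uc}-y_{vc})^2+\tau^2f_{uc}^2f_{vc}^2},\qquad \tau=N^{-1/2}e^{(t-s_{uv})/4}.
$$
The quantity $\Phi_{uv}$ is nonnegative. It is a smoothed count of the disagreements between $u$ and $v$.

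Finally, let $\Sigma_v={\rm diag}(f_{vc}^2)$. Let $G_v$ be the matrix with columns $\Sigma_v\nabla_{y_v}\Theta$, where $\Theta$ ranges over $R_v$, $F_v$, and $\Phi_{uv}$ for the neighbors $u$ of $v$. It has at most five columns. For a parameter $\epsilon>0$, put
$$
Q_v=G_vG_v^\top(G_vG_v^\top+\epsilon I)^{-1},
$$
and let $C_1=170$.

\medskip
\noindent\textbf{Algorithm 1.} Initially all vertices are asleep. Each round starts with all vectors $y$ equal to $0$. It uses fresh independent Brownian motions $W_c$, one for each pair, shared by all vertices.
\begin{enumerate}
\item The reference copy and the sleeping vertices follow $dy_c=(1-y_c^2)\,dW_c$.
\item A sleeping vertex $v$ wakes as soon as $\nu_v(A_v)\le1/3$, or $\Phi_{uv}\ge6C_1\sqrt n$ for some neighbor $u$. It then stays awake in all later rounds.
\item During $[s_v,s_v+2\log N]$, vertex $v$ follows $dy_v=\Sigma_v(I-Q_v)\,dW_{\cC_v}$. It then {\it freezes}: each $y_{vc}$ is replaced by its sign, with ${\rm sgn}\,0=1$, and stays fixed for the rest of the round.
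\item At $t=\infty$ every coordinate is $\pm1$. Each list keeps the corresponding entry of each pair.
\end{enumerate}
After round $0$ all lists have length one. The reference lists give $X$. The view $Y^v$ is a point of $A_v$ nearest to the point given by the lists of $v$.

\medskip
The algorithm is well defined. Between wakings and freezings the coefficients are smooth in the unfrozen coordinates. These coordinates stay in $(-1,1)$ at finite times, since ${\rm artanh}\,y_{vc}$ has bounded drift and diffusion coefficients. The process in item 1 is a bounded martingale, so it has finite quadratic variation and converges to $\pm1$, with equal probabilities. Hence $X$ has the correct law. The state of a sleeping vertex always coincides with the reference state.

Several ingredients are borrowed. Random walks that move orthogonally to constraints come from discrepancy theory \cite{Ban,LMe}, as does repeated halving \cite{MWW}. The diffusion in item 1 is Eldan's stochastic localization \cite{Eld}, and steering it by a smoothed projection so as to preserve an expectation appears in \cite{EKZ}. Here a different walk runs at each vertex, all driven by the same noise, and the distances between neighboring walks are themselves among the preserved quantities.

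\section{Achievability Proof}

The difficulty is that $H$ may be so large that every unlikely event occurs somewhere. Algorithm 1 therefore does not rely on tail bounds for its guarantees. Awake vertices suppress the fluctuations of the quantities that they monitor. Since this takes a correction of rank at most five, the drift it causes can be bounded deterministically.

\medskip
\begin{theorem}[Simultaneous concentration]\label{th:conc}
There is an absolute constant $C$ with the following property. In the setting of Section~\ref{sec:alg}, let $H$ have degree at most $D$, where $D\ge2$, and assume that $\P(X_{J_v}\notin A_v)\le p\le1/2$ for all $v$. Then there are random views $Y^v$, coupled with $X$, such that:
\begin{enumerate}
\item[(i)] almost surely, $Y^v\in A_v$ for every vertex $v$;
\item[(ii)] almost surely, for every edge $uv$, the views $Y^u$ and $Y^v$ differ on at most $C\sqrt n\log D$ indices of $J_u\cap J_v$;
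\item[(iii)] $\P(Y^v\ne X_{J_v})\le3p$ for every vertex $v$.
\end{enumerate}
\end{theorem}

\medskip
For a graph of bounded size, (i) and (ii) follow from classical concentration of measure in product spaces \cite{Mar,Tal}. In Theorem~\ref{th:conc} the size of $H$ is arbitrary, and so is the number of events that depend on a given variable. The sets $A_v$ need not be monotone or convex, and their intersection may be empty.

\medskip
\bp We first reduce to the case treated by Algorithm 1. We then bound the drifts, and finally show that waking rarely spreads.

\medskip
\noindent\underline{Step 1.} Replace each vertex $v$ by a complete binary tree of depth $\lceil\log_2D\rceil$, all of whose nodes have index set $J_v$. The root accepts $A_v$, and the other nodes accept everything. Replace each edge $uv$ by an edge between leaves of the two trees, using each leaf at most once. The new graph has degree at most $3$. The roots of $u$ and $v$ are joined by a path of $2\lceil\log_2D\rceil+1$ edges, and every index set along it contains $J_u\cap J_v$. By the triangle inequality, it suffices to treat degree at most $3$, with the bound $1300\sqrt n$ in (ii).

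The joint law of $X$ and the views lives on a fixed finite set, and (i)--(iii) pass to limits of such laws. The argument below only needs $p<2/3$. We may therefore approximate the law of each $X_j$ by a dyadic law, and run Algorithm 1. For the same reason, it suffices to prove (i)--(iii) outside an event whose probability tends to $0$ with $\epsilon$.

\medskip
\noindent\underline{Step 2.} Put $Q_v'=2Q_v-Q_v^2$, so that $(I-Q_v)^2=I-Q_v'$. Both $Q_v$ and $Q_v'$ are symmetric, have rank at most $5$, and have eigenvalues in $[0,1]$. Moreover
\begin{equation}\label{eq:small}
\|(I-Q_v)G_v\|\le\sup_{z\ge0}\frac{\epsilon z}{z^2+\epsilon}=\frac{\sqrt\epsilon}{2}.
\end{equation}
By the martingale part of a process we mean the stochastic integral in its It\^o expansion. Consider the following martingale parts:
\begin{itemize}
\item that of $R_v$, accumulated from time $s_v$ within one round;
\item that of $F_v$, accumulated over all rounds since $v$ woke;
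\item that of $\Phi_{uv}$, accumulated over all rounds since both $u$ and $v$ were awake.
\end{itemize}
An awake vertex moves for a time $2\log N$ in each round. By (\ref{eq:small}), each of these finitely many martingales has quadratic variation $O(\epsilon)$, for fixed $n$ and $K$. If one of them reaches absolute value $1$, we declare {\it failure} and stop all vertices, leaving the views arbitrary. By Doob's inequality, the probability of failure tends to $0$ with $\epsilon$. The size of $H$ matters only in how small $\epsilon$ must be.

\medskip
\begin{lemma}[Drift bounds]\label{lem:drift}
The following hold until failure.
\begin{enumerate}
\item[(a)] Every awake vertex has $F_v\le47\sqrt n$.
\item[(b)] Over any period, possibly spanning several rounds, the increment of $\Phi_{uv}$ exceeds that of its martingale part by at most $C_1\sqrt n$.
\end{enumerate}
\end{lemma}

\medskip
To prove the lemma, we begin with $R_v$. The second derivative of $\sqrt{1-y^2}$ is $-(1-y^2)^{-3/2}$. While an awake vertex $v$ moves, the drift of $R_v$ is therefore
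$$
-\frac12\sum_cf_{vc}\big(1-(Q_v')_{cc}\big)\le-\frac12R_v+\frac52 .
$$
Subtract the martingale part, which is at most $1$ in absolute value, and integrate. This gives
\begin{equation}\label{eq:R}
R_v(s_v+s)\le Ne^{-s/2}+7\le8Ne^{-s/2},\qquad0\le s\le2\log N.
\end{equation}
Since $1-|y|\le\sqrt{1-y^2}$, freezing moves $y_v$ by at most $8$ in the $\ell_1$ norm. We will also use
\begin{equation}\label{eq:sum}
\sum_{k\ge0}2^{-k}\sqrt{2^kn}\le3.42\sqrt n .
\end{equation}

{\it Proof of (a).} The law $\nu_v$ of a sleeping vertex evolves continuously, also from one round to the next. Thus $\nu_v(A_v)\ge1/3$ at the moment $v$ wakes, whichever condition wakes it. By the Efron--Stein inequality, ${\rm dist}(\cdot,A_v)$ has variance at most $n/4$ under $\nu_v$. It vanishes on $A_v$, so $F_v^2\,\nu_v(A_v)\le n/4$. Hence $F_v\le\sqrt n$ at that moment.

Within a round, $F_v$ is a multilinear polynomial in $y_v$. Changing the sign of one coordinate moves a mass of at most $2^{-k}$ in one factor of $\nu_v$, and the same comparison between $y_{vc}=1$ and $y_{vc}=-1$ gives $|\partial_cF_v|\le2^{-k-1}$. Let $\zeta$ be a vector of independent signs with mean $y_v$. Expanding $F_v(\zeta)$ in the orthogonal products $\prod_{c\in S}(\zeta_c-y_{vc})$, and then using the Efron--Stein inequality, we get
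$$
\sum_{c<c'}f_{vc}^2f_{vc'}^2(\partial_c\partial_{c'}F_v)^2\le\Var\,F_v(\zeta)\le4^{-k-1}\sum_cf_{vc}^2\le4^{-k-1}R_v .
$$
The matrix $\Gamma=\Sigma_v\nabla^2F_v\,\Sigma_v$ thus has Frobenius norm $\|\Gamma\|_F\le2^{-k}\sqrt{R_v/2}$, and its diagonal is zero. By (\ref{eq:R}), the drift of $F_v$ at time $s_v+s$ is
$$
\tfrac12\tr\big(\Gamma(I-Q_v')\big)=-\tfrac12\tr(\Gamma Q_v')\le\tfrac{\sqrt5}{2}\|\Gamma\|_F\le\sqrt5\;2^{-k}\sqrt N\,e^{-s/4}.
$$
Its integral is at most $9\cdot2^{-k}\sqrt N$. Freezing adds at most $4\cdot2^{-k}$, and $F_v$ does not change between rounds. By (\ref{eq:sum}), we obtain $F_v\le\sqrt n+45\sqrt n+1\le47\sqrt n$.

{\it Proof of (b).} Fix a round with $s_{uv}<\infty$, and suppose that $s_u\le s_v$. Consider first the times $s_u+s$ with $0\le s<2\log N$. Neither vertex is frozen, and $\tau\le1$. Set $Q_v=0$ if $v$ is asleep, and extend $Q_u$ and $Q_v$ by zero to all pairs. For a shared pair $c$, abbreviate $y=y_{uc}$ and $z=y_{vc}$. Then
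$$
dy=(1-y^2)\,d\xi,\qquad dz=(1-z^2)\,d\xi',
$$
where $d\xi=((I-Q_u)dW)_c$ and $d\xi'=((I-Q_v)dW)_c$. Write $\psi_c=\sqrt{a^2+\tau^2b^2}$, with $a=y-z$ and $b=\sqrt{(1-y^2)(1-z^2)}$.

The process $a$ has no drift. The function $b$ is concave in $(y,z)$, being a geometric mean of concave functions. Its drift is therefore nonpositive, and $\psi_c$ increases with $b$. The martingale part of $b\,da-a\,db$ is
$$
b\big[(1-y^2)\,d\xi-(1-z^2)\,d\xi'\big]+ab\,(y\,d\xi+z\,d\xi')=b(1-yz)(d\xi-d\xi'),
$$
so the common noise cancels. The Hessian form of $\psi_c$ in $(a,b)$ is $\tau^2\psi_c^{-3}(b\,da-a\,db)^2$, and $(1-yz)^2=a^2+b^2$. The second-order It\^o term is thus
$$
\frac{\tau^2b^2(a^2+b^2)}{2\psi_c^3}\,d\langle\xi-\xi'\rangle\le\frac1{2\tau}\,d\langle\xi-\xi'\rangle,
$$
where we used $\tau^2(a^2+b^2)\le\psi_c^2$, $\tau b\le\psi_c$ and $b\le1$. Summed over $c$, the rates $d\langle\xi-\xi'\rangle/dt$ are at most $\|Q_u-Q_v\|_F^2\le\|Q_u\|_F^2+\|Q_v\|_F^2\le10$. Also $\partial_\tau\psi_c\le b\le f_{uc}$. By (\ref{eq:R}), the drift of $\sum_c\psi_c$ is at most
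$$
\frac5\tau+\frac\tau4R_u\le7\sqrt N\,e^{-s/4},
$$
and its integral is at most $28\sqrt N$. The other terms in (\ref{eq:Phi}) are affine and have no drift. Once $u$ is frozen, $\psi_c=1-y_{uc}y_{vc}$ is affine in $y_v$, so there is no further drift.

It remains to count the jumps. Let $d_{uv}$ be the number of positions at which the shared lists of $u$ and $v$ differ, divided by the current list length. At time $s_{uv}$ we have $y_u=y_v$ on the shared pairs, and either these coordinates are all zero or all $e^\pm_c$ are zero. So $\Phi_{uv}$ starts from at most $d_{uv}+2^{-k}\sqrt N$. When a coordinate moves by $h$ in a freezing, its summand in (\ref{eq:Phi}) increases by at most $5|h|/4$. The two freezings thus add at most $20\cdot2^{-k}$.

At the end of the round, the summand of $c$ equals $e_c^\pm$ if both vertices chose the sign $\pm$, and is at least $2$ otherwise. Hence
\begin{equation}\label{eq:end}
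\Phi_{uv}\hbox{ at the end of a round}\ \ge\ d_{uv}\hbox{ for the halved lists}.
\end{equation}
Each round therefore contributes at most $(28+1+20)\,2^{-k}\sqrt N$. By (\ref{eq:sum}), the total is at most $C_1\sqrt n$. This proves Lemma~\ref{lem:drift}.

\medskip
\noindent\underline{Step 3.} Suppose that there is no failure. Property (i) holds by construction. If $v$ never wakes, then $\nu_v$ ends as the point mass at $X_{J_v}$ and gives $A_v$ mass at least $1/3$. So $X_{J_v}\in A_v$, and $Y^v=X_{J_v}$. If $v$ wakes, Lemma~\ref{lem:drift}(a) shows that $Y^v$ is within $47\sqrt n$ of its final lists.

As long as one endpoint of $uv$ is asleep, $\Phi_{uv}\le6C_1\sqrt n$. Afterwards $\Phi_{uv}$ increases by at most $C_1\sqrt n+1$, by Lemma~\ref{lem:drift}(b). By (\ref{eq:end}), the two views differ on at most $(7C_1+1+94)\sqrt n\le1300\sqrt n$ indices. This proves (ii).

For (iii), we bound the probability that $v$ wakes before failure. While $w$ sleeps, $1-\nu_w(A_w)$ is a multilinear function of independent martingales. It is a nonnegative martingale, starting from at most $p$. So $w$ wakes through the first condition of item 2 with probability at most $3p/2$.

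Next, condition on the past at the moment when a vertex $u$ wakes, and let $w$ be a neighbor that is still asleep. Up to then $\Phi_{uw}=0$. Let $M$ be its martingale part from then on, stopped at failure. By Lemma~\ref{lem:drift}(b),
$$
0\le\Phi_{uw}\le M+C_1\sqrt n .
$$
The right side is a nonnegative supermartingale starting from $C_1\sqrt n$. Thus the edge $uw$ wakes $w$ with conditional probability at most $1/6$.

If $v$ wakes, tracing back the causes gives a path $v_0,\dots,v_r=v$ in which $v_0$ wakes through the first condition and each $v_i$ is woken by the edge $v_{i-1}v_i$. Conditioning successively at the waking times, a given path has this property with probability at most $(3p/2)6^{-r}$. There are at most $3^r$ paths of length $r$ ending at $v$. Summing over $r\ge0$ gives $3p$, which proves (iii) and the theorem. \ep

\medskip
We now return to networks. Say that a binary sequence {\it violates} $\cA_l$ if the pattern in one of its windows is not in $\cA_l$.

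\medskip
\begin{theorem}[From probable to hard guarantees]\label{th:sched}
Consider a network of degree at most $\Delta$, a feasible $\bm\gamma$, and arbitrary sets $\cA_l\subset\{0,1\}^T$. Let $0<p\le1/2$. Assume that, for every $l$, a sequence of $2T$ independent Bernoulli$(\gamma_l)$ variables violates $\cA_l$ with probability at most $p$. Then there is a periodic sequence of schedules such that:
\begin{enumerate}
\item[(i)] the pattern of every link $l$ in every window is obtained from a member of $\cA_l$ by changing at most $\kappa\sqrt T$ ones to zeros, where $\kappa=O(\Delta\log(2\Delta))$ depends only on $\Delta$;
\item[(ii)] the efficiency gap relative to $\bm\gamma$ is at most $7(\Delta+1)p$.
\end{enumerate}
\end{theorem}

\medskip
\bp Choose a multiple $P$ of $T$ with $P\ge\max(3T,p^{-2})$, and cut a cycle of $P$ slots into consecutive blocks $I_i$ of length $T$. Attach to the slots independent random schedules $X_t$ with mean $\bm\gamma$. Let $H$ have vertices $(l,i)$, with $J_{(l,i)}=I_i\cup I_{i+1}$. A view of $(l,i)$ is acceptable if the service that it gives to $l$ does not violate $\cA_l$. Join distinct vertices $(l,i)$ and $(l',i')$ when $l'$ is equal or adjacent to $l$ and $i'\in\{i-1,i,i+1\}$. Apply Theorem~\ref{th:conc} with $n=2T$ and $D=3\Delta+2$.

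Each link has two views of each slot. Link $l$ transmits in slot $t$ if all views of $t$ held by $l$ and its neighbors are the same schedule, and this schedule contains $l$. Two adjacent links never transmit together, since they would belong to a common schedule.

Any window lies in some $I_i\cup I_{i+1}$, and there the view $Y^{(l,i)}$ gives $l$ a pattern in $\cA_l$. The actual pattern is obtained from it by erasing slots in which an $H$-neighbor of $(l,i)$ has a different view. There are at most $CD\sqrt{2T}\log D$ such slots, which proves (i).

In slot $t$, link $l$ acts as $X_t$ prescribes unless one of at most $2(\Delta+1)$ views differs from $X$. Hence, for every $l$,
$$
\E(\gamma_l-\hat\gamma_l)^+\le\frac1{2\sqrt P}+6(\Delta+1)p\le7(\Delta+1)p .
$$
Average over $l$, and choose an outcome whose gap is at most its expectation. \ep

\medskip
For example, take any score of a pattern that changes by at most one when a single slot is changed, such as the least number of deadlines missed by a given set of packets. Any bound on this score that independent scheduling respects with probability $1-p$, in the above sense, can be enforced at all links and in all windows up to $\kappa\sqrt T$.

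\section{Hard short-term fairness vs.\ long-term efficiency}

Theorem~\ref{th:sched} bounds the gap by the failure probability of independent scheduling. One might expect a carefully planned sequence to do much better, as round robin does under full interference. We now show that in some networks of bounded degree it cannot.

\medskip
\begin{theorem}[Converse]\label{th:conv}
For every rational $\gamma\in(0,1/2)$ there are constants $\Delta_\gamma$ and $c_\gamma>0$ with the following property. For every $T$ there is a network of degree at most $\Delta_\gamma$ in which $\overline\gamma_l=\gamma$ for all $l$, whatever $U$. In this network, for every $s$, any sequence of schedules that serves each link at least $s$ times in each window satisfies
\begin{equation}\label{eq:conv}
\delta\ \ge\ \gamma-\frac1L\sum_l\hat\gamma_l\ \ge\ \frac{c_\gamma}{T}\,\E\big(s-\Bin(T,\gamma)\big)^+ .
\end{equation}
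\end{theorem}

\medskip
\bp We reduce the degree of a Kneser graph as in the zig-zag product \cite{RVW}. We then follow the spectral proof of the Erd\H os--Ko--Rado theorem and of its stability \cite{Lov,Fri}. Put $\rho=\gamma/(1-\gamma)<1$. We use three known facts.

\noindent 1) The random walk on the Kneser graph, whose vertices are the $\gamma k$-subsets of $\{1,\dots,k\}$ and whose edges join disjoint sets, has eigenvalues
$$
(-1)^j\prod_{0\le i<j}\frac{\gamma k-i}{k-\gamma k-i},\qquad0\le j\le\gamma k .
$$
The eigenspaces for $j=0,1$ span the affine functions of the membership indicators \cite{Lov}. The remaining eigenvalues are at least $-\rho^3$.

\noindent 2) If $\gamma k\ge2$ and a $\{0,1\}$-valued function on these subsets has mean squared distance $\eta$ from an affine function, then it has mean squared distance $O_\gamma(\eta)$ from $0$, from $1$, from a membership indicator, or from the complement of one. This is the case of fixed density of Filmus's theorem \cite{Fil}.

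\noindent 3) For every $\lambda>0$ there is $d$ such that, on any sufficiently large set, there is a $d$-regular graph whose random walk has all nontrivial eigenvalues in $[-\lambda,\lambda]$; see, e.g., \cite{Alon}. We take $\lambda=(\rho-\rho^3)/4$.

\medskip
\noindent\underline{Step 1.} Write $\gamma=a/q$ with integers $a,q$, and let $k$ be a large multiple of $q$. A link is a pair $(w,E)$, where $w:\{1,\dots,k\}\to\{1,\dots,q\}$ takes each value $k/q$ times and $E$ is an $a$-subset of $\{1,\dots,q\}$. Its {\it label} is the $\gamma k$-set $w^{-1}(E)$. The links with a given label form a {\it cloud}. All clouds have the same size, which tends to infinity with $k$.

We define three symmetric stochastic matrices on the links. The matrix $S$ keeps $w$ and replaces $E$ by a uniform $a$-set disjoint from it. The matrix $Z$ takes one step in a graph from fact 3, placed on each cloud. The matrix $\Pi$ moves to a uniform link of the same cloud. Thus $\|Z-\Pi\|\le\lambda$.

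Let $M=ZSZ$, and let $l$ and $l'$ interfere when $M_{ll'}>0$. Interfering links have disjoint labels, and the degree is at most $\Delta_\gamma=d^2\binom{q-a}{a}$. For $1\le i\le k$, the links whose label contains $i$ form a schedule $\sigma_i$. The average of these $k$ schedules gives each link the rate $\gamma$.

\medskip
\noindent\underline{Step 2.} We use inner products and norms for the uniform probability on links. We have $Z\sigma_i=\sigma_i$ and $S\sigma_i=\rho(1-\sigma_i)$, so $M(\sigma_i-\gamma)=-\rho(\sigma_i-\gamma)$. By symmetry, $\Pi S\Pi$ acts as the Kneser walk on functions of the label, and as zero on their orthogonal complement. Also $\|M-\Pi S\Pi\|\le2\lambda$. By fact 1, any $h$ orthogonal to the constants and to all $\sigma_i$ satisfies
$$
\langle h,Mh\rangle\ge-(\rho^3+2\lambda)\|h\|_2^2=-(\rho-2\lambda)\|h\|_2^2 .
$$
Let $m$ be a schedule containing a fraction $\mu$ of the links. Write $m=\mu+g+h$, with $g$ in the span of the $\sigma_i-\gamma$ and $h$ as above. Then $\|g\|_2^2+\|h\|_2^2=\mu(1-\mu)$, and
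$$
0=\langle m,Mm\rangle\ge\mu^2-\rho\mu(1-\mu)+2\lambda\|h\|_2^2=-\frac{\mu(\gamma-\mu)}{1-\gamma}+2\lambda\|h\|_2^2 .
$$
It follows that $\mu\le\gamma$. Since the constant vector $\gamma$ is feasible, Jensen's inequality gives $\overline\gamma_l=\gamma$ for all $l$.

It also follows that $\|h\|_2^2\le(\gamma-\mu)/(2\lambda)$. Round $\mu+g$ to the nearest value in $\{0,1\}$. The result is a function of the label, and is pointwise at least as close to $\mu+g$ as $m$ is. By fact 2, $m$ differs on a fraction $O_\gamma(\gamma-\mu)$ of the links from one of $0$, $1$, $\sigma_i$, $1-\sigma_i$. Among these functions, those other than the $\sigma_i$ have means at distance at least $\min(\gamma,1-2\gamma)$ from $\gamma$. They can occur only when $\gamma-\mu$ is bounded below in terms of $\gamma$. So there is a constant $C_\gamma$ such that, in all cases,
\begin{equation}\label{eq:stab}
\min_i\|m-\sigma_i\|_1\le C_\gamma(\gamma-\mu).
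\end{equation}

\noindent\underline{Step 3.} Take a window. For each of its slots $t$, let $\mu_t$ be the density of $m[t]$, and let $i_t$ attain the minimum in (\ref{eq:stab}). Since every link is served at least $s$ times,
$$
C_\gamma\sum_t(\gamma-\mu_t)\ge\frac1L\sum_l\Big(s-\sum_t\sigma_{i_t}(l)\Big)^+ .
$$
The label of a uniform link is a uniform $\gamma k$-set. Choose $k$ so large that the joint law of any $T$ or fewer distinct membership indicators is pointwise at least half the law of independent Bernoulli$(\gamma)$ variables $x_i$. The right side is then at least $\frac12\E(s-\sum_tx_{i_t})^+$.

If an index $i$ occurs $r$ times, replace $rx_i$ by a sum of $r$ independent copies of $x_i$. This sum is the average of $r$ copies of $rx_i$, so by convexity the expectation does not increase. Therefore
$$
2C_\gamma\sum_t(\gamma-\mu_t)\ge\E\big(s-\Bin(T,\gamma)\big)^+ .
$$
Averaging over consecutive windows gives (\ref{eq:conv}). \ep

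\medskip
We can now state the tradeoff. Fix $U$, $\gamma$, $\Delta$ and $\alpha$, and consider all networks of degree at most $\Delta$ with $\min_l\overline\gamma_l\ge\gamma$. Gaps are measured relative to $\overline{\bm\gamma}$. We consider two guarantees:
\begin{itemize}
\item every link $l$ is served more than $\alpha\overline\gamma_lT$ times in every window;
\item every link $l$ is served at least $\alpha\overline\gamma_lt-B$ times in every $t$ consecutive slots, for all $t$.
\end{itemize}
The second says that a constant flow of rate $\alpha\overline\gamma_l$ never has a backlog above $B$. Let $\delta_{\rm win}(T)$ and $\delta_{\rm lag}(B)$ be the suprema, over these networks, of the infimum of the gap under the first and the second guarantee respectively. Write $\KL(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

\medskip
\begin{theorem}[Exact exponents]\label{th:exp}
Let $\gamma\in(0,1/2)$ be rational and let $\Delta\ge\Delta_\gamma$. For $0\le\alpha<1$,
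\begin{equation}\label{eq:win}
\lim_{T\to\infty}-\frac1T\log\delta_{\rm win}(T)=\KL(\alpha\gamma\|\gamma).
\end{equation}
For $0<\alpha<1$, let $\theta$ be the positive root of $(1-\gamma+\gamma e^{-\theta})e^{\alpha\gamma\theta}=1$. Then
\begin{equation}\label{eq:lag}
\lim_{B\to\infty}-\frac1B\log\delta_{\rm lag}(B)=\theta .
\end{equation}
The corresponding upper bounds on the gaps hold for every $\Delta$ and every real $\gamma\in(0,1)$.
\end{theorem}

\medskip
\bp For (\ref{eq:win}), let $\cA_l$ consist of the patterns with more than $\alpha\overline\gamma_lT+\kappa\sqrt T$ ones. Put $\alpha'=\alpha+\kappa/(\gamma\sqrt T)$, which is below $1$ for large $T$. The function $x\mapsto\KL(\alpha'x\|x)$ is convex, nonnegative and zero at $0$, hence nondecreasing. By the Chernoff bound, for large $T$ Theorem~\ref{th:sched} applies with
$$
p=p_T=(T+1)\exp\{-T\,\KL(\alpha'\gamma\|\gamma)\}.
$$
This gives the upper bound on $\delta_{\rm win}$. For the lower bound, put $r=\lfloor\alpha\gamma T\rfloor$ and apply Theorem~\ref{th:conv} with $s=r+1$. The expectation in (\ref{eq:conv}) is at least
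\begin{equation}\label{eq:type}
\P(\Bin(T,\gamma)=r)\ge\frac1{T+1}\exp\{-T\,\KL(r/T\,\|\,\gamma)\}.
\end{equation}

For (\ref{eq:lag}), take $T=\lceil2\theta B/\KL(\alpha\gamma\|\gamma)\rceil$. Add to the definition of $\cA_l$ that any $t\le T$ consecutive slots contain at least $\alpha\overline\gamma_lt-B+\kappa\sqrt T$ ones. Since $x^{-1}\log(1-x+xe^{-\theta})$ decreases in $x$, we have $(1-\overline\gamma_l+\overline\gamma_le^{-\theta})e^{\alpha\overline\gamma_l\theta}\le1$. By the Chernoff bound, for large $B$ Theorem~\ref{th:sched} applies with
$$
p=p_T+4T^2e^{-\theta(B-\kappa\sqrt T)}=e^{-\theta B+o(B)} .
$$
Every interval splits into full windows and a remainder, so the resulting sequence has the second guarantee.

For the lower bound, put $\gamma'=\gamma e^{-\theta}/(1-\gamma+\gamma e^{-\theta})$. The logarithm of the left side of the equation defining $\theta$ is strictly convex and vanishes at $0$ and $\theta$. Its derivative at $\theta$, which equals $\alpha\gamma-\gamma'$, is therefore positive. A direct computation gives $\KL(\gamma'\|\gamma)=\theta(\alpha\gamma-\gamma')$. Now take $T=\lceil B/(\alpha\gamma-\gamma')\rceil$, and apply Theorem~\ref{th:conv} with $s=\alpha\gamma T-B=\gamma'T+O(1)$. Using (\ref{eq:type}) with $r=\lfloor s\rfloor-1$, we get $\delta_{\rm lag}(B)\ge e^{-\theta B-O(\log B)}$. \ep

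\medskip
For $\alpha>0$, the same exponents govern the loss of utility per link. Under either guarantee this loss is at most $U'(\alpha\gamma)\delta$. In the networks of Theorem~\ref{th:conv} it is at least $U'(\gamma)$ times the right side of (\ref{eq:conv}). The number $\theta$ is the effective-capacity exponent of a single Bernoulli server \cite{WN}. It usually describes the probability that one buffer overflows. By (\ref{eq:lag}), it also describes the worst-case throughput cost of ensuring that no buffer ever does.

Finally, the case $\alpha=0$ asks that no link starve for $T$ slots. Under the assumptions of Theorem~\ref{th:exp}, the shortest such guarantee compatible with a gap $\delta$ in all the networks considered is
$$
T=(1+o(1))\,\frac{\log(1/\delta)}{\log\frac1{1-\gamma}}\qquad(\delta\to0).
$$
The fairness index of \cite{LYPCP}, the inverse of the largest mean starvation period, is then at least $1/T$. Our lower bound concerns the longest starvation period only, since independent scheduling keeps the mean bounded with no gap at all. Interference alone thus forces a tradeoff between hard short-term fairness and efficiency, but at bounded degree it is logarithmic in $1/\delta$. Whether a simple random access protocol can approach this limit remains open.

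\begin{thebibliography}{99}

\bibitem{JW} L.~Jiang and J.~Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, 2010.

\bibitem{LYPCP} J.~Liu, Y.~Yi, A.~Prouti\`ere, M.~Chiang, and H.~V. Poor, ``Convergence and tradeoff of utility-optimal CSMA,'' arXiv preprint, Feb. 2009.

\bibitem{SS} D.~Shah and J.~Shin, ``Delay optimal queue-based CSMA,'' in \emph{Proc. ACM SIGMETRICS}, 2010.

\bibitem{LM} M.~Lotfinezhad and P.~Marbach, ``Throughput-optimal random access with order-optimal delay,'' arXiv:1009.5944, 2010.

\bibitem{HL} P.-K. Huang and X.~Lin, ``Improving the delay performance of CSMA algorithms: A virtual multi-channel approach,'' in \emph{Proc. IEEE INFOCOM}, 2013.

\bibitem{EL} P.~Erd\H os and L.~Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in \emph{Infinite and Finite Sets}, North-Holland, 1975.

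\bibitem{MMNS} M.~Mendoza-Cadena, A.~Merino, M.~A. Nielsen, and K.~Schewior, ``Combinatorial perpetual scheduling: Existence and computation of low-height schedules,'' arXiv:2602.11826, 2026.

\bibitem{BEP} N.~Bousquet, L.~Esperet, and F.~Pirot, ``Distributed algorithms for fractional coloring,'' arXiv:2012.01752, 2020.

\bibitem{Ban} N.~Bansal, ``Constructive algorithms for discrepancy minimization,'' in \emph{Proc. IEEE FOCS}, 2010.

\bibitem{LMe} S.~Lovett and R.~Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol.~44, 2015.

\bibitem{MWW} J.~Matou\v sek, E.~Welzl, and L.~Wernisch, ``Discrepancy and approximations for bounded VC-dimension,'' \emph{Combinatorica}, vol.~13, 1993.

\bibitem{Eld} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{EKZ} R.~Eldan, F.~Koehler, and O.~Zeitouni, ``A spectral condition for spectral gap: Fast mixing in high-temperature Ising models,'' \emph{Probab. Theory Related Fields}, vol.~182, 2022.

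\bibitem{Mar} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{Tal} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, 1995.

\bibitem{RVW} O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Entropy waves, the zig-zag graph product, and new constant-degree expanders,'' \emph{Ann. of Math.}, vol.~155, 2002.

\bibitem{Lov} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{Fri} E.~Friedgut, ``On the measure of intersecting families, uniqueness and stability,'' \emph{Combinatorica}, vol.~28, 2008.

\bibitem{Fil} Y.~Filmus, ``Friedgut--Kalai--Naor theorem for slices of the Boolean cube,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2016.

\bibitem{Alon} N.~Alon, ``Explicit expanders of every degree and size,'' \emph{Combinatorica}, vol.~41, 2021.

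\bibitem{WN} D.~Wu and R.~Negi, ``Effective capacity: A wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol.~2, 2003.

\end{thebibliography}

\end{document}
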